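# Listing All Vertices of a Polyhedron in Subexponential Time, Given a Bound on the Output

Claude

*Autonomous unpublished manuscript*

The minimally infeasible subsystems of a linear system correspond to the vertices of a polyhedron. We show that, for every $\varepsilon>0$, all vertices and extreme directions of a pointed rational polyhedron can be listed in time $2^{O(N^\varepsilon)}$ times a polynomial in the input length, provided that $N$ is a known upper bound on their number and on the number of inequalities. Nothing is assumed about degeneracy, dimension or coefficients. If no bound is known, the whole list still appears within this time, but the method does not recognize that it has finished.

Let $Ax\le b$ be an infeasible rational system. Gleeson and Ryan [12] showed that its minimally infeasible subsystems are indexed by the supports of the vertices of

$$P=\{y \mid y^TA=0,\ y^Tb=-1,\ y\ge 0\}.$$

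They proposed to list these vertices by Dyer's pivoting method [7]. The work is then governed by the number of feasible bases, which under degeneracy can be exponential even when there are few vertices. We ask whether a short list of vertices can always be found without an exponential search.

Time polynomial in the input and the output is attainable for nondegenerate polyhedra [3, 7] and in fixed dimension [5]. It is also attainable for 0/1 polytopes [4], totally unimodular covering polyhedra [8], and polytopes of bounded branch-width [15]. For general polytopes the complexity is a long-standing question [13], and the standard methods have superpolynomial examples [2]. Khachiyan et al. [14] proved that deciding whether a list of minimally infeasible subsystems can be extended is NP-hard. Their polyhedra have exponentially many extreme directions, so we count extreme directions as part of the output.

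We give a deterministic method that finds everything in time $2^{O(N^\varepsilon)}$, up to a polynomial factor, when $N$ bounds both the output count and the number of inequalities. Suppose, for example, that a polytope with $m$ facets is known to have polynomially many vertices. Then they can be listed in time $2^{O(m^\varepsilon)}$ for every $\varepsilon>0$, again up to a polynomial factor. We know of no published bound of this kind for arbitrary polytopes. It follows that recognizing an incomplete vertex list cannot be proved NP-hard using polytopes with polynomially many vertices, unless all of NP can be solved in subexponential time.

The result stops short of a subexponential test for completeness of an arbitrary list. When our search finds nothing new, either the list is complete or the bound $N$ is wrong, and we cannot tell which. The constants depend very badly on $\varepsilon$, and the method is not meant for computation.

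The search passes to faces and vertex figures in which some vertex is still missing. We show that it can be obstructed only by two large sparse families, one of inequalities and one of known vertices, each member of which would hide all the missing vertices if used. The main work is to prove that such families cannot coexist. The balancing of frequent against infrequent elements is modeled on Fredman and Khachiyan [11]. We also use reweighting in the manner of Clarkson [6], a random sign argument in the spirit of Figiel, Lindenstrauss and Milman [10], the sunflower lemma [9], and Scarf's lemma [16].

## 1. Finding the Missing Extreme Rays

Throughout, $L$ denotes the length of the input.

**Theorem.** *For every $\varepsilon>0$ there is a deterministic algorithm with the following property. Given a pointed cone defined by $m$ rational inequalities, and an integer $N\ge m$, it runs in time $2^{O(N^\varepsilon)}L^{O(1)}$ and prints distinct extreme rays of the cone. If the cone has at most $N$ extreme rays, it prints all of them.*

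Homogenization turns the vertices and extreme directions of a pointed polyhedron into the extreme rays of a cone. Together with [12], this gives the first two statements below. For the third, run the algorithm with successively doubled values of $N$ and suppress repetitions.

**Corollary 1.** *Fix $\varepsilon>0$. Let $N$ bound the number of inequalities defining a nonempty pointed rational polyhedron, and also the total number of its vertices and extreme directions.*

1. *If $N$ is given, all vertices and extreme directions can be listed in time $2^{O(N^\varepsilon)}L^{O(1)}$.*
2. *If such an $N$ is given for $P$, all minimally infeasible subsystems of $Ax\le b$ can be listed in this time.*
3. *If $N$ is not given, a procedure that need not halt prints the whole list within this time.*

Taking $\varepsilon$ small compared with the exponents of a reduction gives the next consequence.

**Corollary 2.** *Consider the problem of deciding whether a polytope, given by inequalities, has a vertex outside a given list. Suppose that satisfiability reduces to it in polynomial time, and that the polytopes produced always have polynomially many vertices. Then every problem in NP can be solved in time $2^{O(L^\varepsilon)}$ for every $\varepsilon>0$.*

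We need some terminology. An *instance* consists of a finite-dimensional vector space, a finite family of linear functionals called *constraints*, and a finite family of vectors called *generators*. The generators lie in the cone

$$C=\{x\mid g(x)\ge0 \text{ for every constraint } g\},$$

and $K$ denotes the cone they generate. Vectors in $C\setminus K$ are *missing*, and the instance is *complete* if there are none.

To *tighten* a constraint $g$, pass to its kernel, remove $g$, and keep the generators that lie in the kernel. This intersects both $C$ and $K$ with the kernel. To *contract* a generator $v$, pass to the quotient by its span, remove $v$, and keep the constraints that vanish on $v$. This replaces both cones by their images.

A *minor* is obtained by a sequence of these operations. Minors of complete instances are complete. Exchanging constraints and generators gives the *dual* instance. By Farkas's lemma, duality preserves completeness, and it exchanges the two operations.

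In an incomplete instance, a constraint or generator is *critical* if tightening or contracting it gives a complete instance. Otherwise it is *free*.

**Example.** The five inequalities considered in [12] lead to the cone

$$C=\{y\ge0\mid y_1=y_3+2y_5,\ \ 2y_2=y_1+y_3+y_4+y_5\}.$$

Take as generators $(1,1,1,0,0)$ and $(0,1,0,2,0)$, which represent the subsystems $\{1,2,3\}$ and $\{2,4\}$. The missing vectors are those with $y_5>0$. The constraints $y_1,y_2,y_5$ are critical, while $y_3,y_4$ and both generators are free. Tightening $y_3$ and $y_4$ leaves only the ray $(4,3,0,0,2)$, which reveals the subsystem $\{1,2,5\}$.

The proof of the theorem rests on six lemmas. Lists may contain repetitions, which are counted. In Lemmas 3, 5 and 6, implied constants and the meaning of "large $N$" depend only on the parameters declared fixed.

**Lemma 1.** *The following hold in an incomplete instance.*

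1. *A constraint is critical if and only if it is positive on every missing vector. A generator $v$ is critical if and only if every $x\in C$ satisfies $x+tv\in K$ for some $t\ge0$.*
2. *A critical constraint or generator is critical in every incomplete minor that contains it.*
3. *Let $z$ be missing, let $\mu\in K$, and suppose that $t$ is the least nonnegative number with $z+t\mu\in K$. Then every generator that has a positive coefficient in a nonnegative representation of $z+t\mu$ is free.*
4. *If no constraint is free, the constraints have rank at most one. If no generator is free, the generators have rank at most one.*

*Proof.* The first statement restates the definitions. The second holds because the operations commute whenever both orders are defined.

For the third, suppose that $z+t\mu-yu\in K$, where $y>0$ and $u$ is critical. Then $z+au\in K$ for some $a>0$. Adding $y/a$ times this vector gives $(1+y/a)z+t\mu\in K$. Since $t>0$, this contradicts the minimality of $t$.

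For the fourth, suppose that two constraints are linearly independent. Choose a direction on which one is positive and the other negative. The line in this direction through a missing vector meets $C$ in a bounded segment. One end of the segment is missing, and some constraint vanishes there. That constraint is free. The statement about generators is dual. ∎

The next procedure is allowed to ask questions about which elements are free. The algorithm will later try all possible answers.

**Lemma 2.** *Consider an incomplete instance with at most $N$ constraints and $N$ generators, where $N\ge2$. Let $U$ be a set of generators, $G$ a set of constraints, and $\ell\ge2$ an integer. There is a procedure that contracts only free members of $U$ and ends with one of the following outcomes.*

1. *It has a list of $\ell$ critical generators from $U$. Each remaining constraint in $G$ is positive on at most $\log_\ell(2N)$ of them, and at most $|G|/2$ of these constraints are positive on any of them.*
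2. *No remaining member of $U$ is free.*

*The procedure asks $O(\ell^2\log N)$ questions, each with at most $N+1$ possible answers. Its other work is polynomial in $\ell$ and the input length.*

*Proof.* Begin with an empty list, $\Phi=|G|$, and $\delta=1/(4\ell^2)$. A remaining constraint in $G$ has weight $\ell^j$, where $j$ is the number of listed generators on which it is positive. The weight of a generator is the total weight of these constraints that are positive on it. Repeat the following.

Ask for a free member of $U$ of weight greater than $\delta\Phi$. If there is one, contract it and multiply $\Phi$ by $1-\delta$.

If there is none, take the members of $U$ of weight at most $\delta\Phi$ in a fixed order. Contract them until the next one is critical; a single question determines where to stop. If all are contracted, we have the second outcome. Otherwise append the critical one to the list and multiply $\Phi$ by $1+\ell\delta$. Stop when the list has length $\ell$.

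The total weight of the constraints never exceeds $\Phi$, and $\Phi\le(1+\ell\delta)^\ell|G|\le2|G|$. This gives the bound $\log_\ell(2N)$. At most $2\ell\delta|G|\le|G|/2$ remaining constraints of $G$ are positive on a listed generator. A contraction of the first kind requires $\Phi\ge1$, so there are at most $1+\delta^{-1}\ln(2N)$ of them. ∎

**Lemma 3.** *Fix an integer $r\ge1$ and $\gamma>0$. There is an integer $R=R(r,\gamma)$ with the following property. Let $S_c$, $c\in D$, be at most $N$ sets, no element lying in more than $r$ of them. Let $\mathcal X$ be a list of at most $N$ sets. For each $X\in\mathcal X$ and $c\in D$, let at most $N$ subsets of $S_c$ be designated as options.*

*Form $D'$ by keeping each $c\in D$ independently with probability $N^{-\gamma}$. Then, with probability $1-o(1)$, every cover of any $X\in\mathcal X$ by options belonging to distinct indices in $D'$ has a subcover of size at most $R$.*

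*Proof.* Put $a=r+\lceil(3r+2)/\gamma\rceil$ and $R=r\cdot r!\,a^r$. The *type* of an element $x$ is the set $\{c\in D\mid x\in S_c\}$.

Suppose that options $O_c$, $c\in J\subseteq D'$, form a minimal cover of $X$ with $|J|>R$. For each $c\in J$, choose $x_c\in X$ covered only by $O_c$. The type of $x_c$ contains $c$, so more than $r!\,a^r$ distinct types occur. By the sunflower lemma [9], some $a$ of these types have all their pairwise intersections equal to one set $D_0$, where $|D_0|\le r$. Let

$$X'=X\setminus\bigcup_{c\in J\cap D_0}O_c .$$

At least $a-r$ of the $a$ selected elements $x_c$ have $c\notin D_0$. They lie in $X'$, and their types are pairwise disjoint outside $D_0$. Moreover, the type of every element of $X'$ meets $D'\setminus D_0$.

There are at most $N^{3r+1}$ possible pairs $(X',D_0)$, and they do not depend on $D'$. For each pair in which $X'$ has $a-r$ elements with types disjoint outside $D_0$, fix such elements in advance. The probability that all their types meet $D'\setminus D_0$ is at most $(rN^{-\gamma})^{a-r}$. The union bound completes the proof. ∎

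We use Scarf's lemma in the form given by Aharoni and Fleiner [1]. Parallel edges may be allowed, as is seen by adding a private vertex to each edge.

**Lemma 4.** *Consider a finite hypergraph with nonempty edges, in which each vertex $c$ has a linear order $\preceq_c$ on the edges containing it. There are weights $w_e\ge0$ such that $\sum_{e\ni c}w_e\le1$ for every vertex $c$, and every edge $e$ has a vertex $c$ with*

$$\sum_{e'\ni c,\ e'\preceq_c e}w_{e'}=1 .$$

We now rule out the obstruction when only one ray is missing.

**Lemma 5.** *Fix an integer $r\ge1$ and $0<\varepsilon\le1$. For large $N$, no instance with at most $N$ constraints and $N$ generators has all of the following properties.*

1. *$C=K+\mathbb R_+z$ for some missing vector $z$.*
2. *There are $k\ge N^\varepsilon$ constraints $\lambda_1,\dots,\lambda_k$ positive on $z$, at most $r$ of which are positive on any one free generator.*
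3. *There are at least $N^\varepsilon$ vectors $\mu_c\in C$ with $z+\mu_c\in K$ and $\lambda_l(\mu_c)\le\lambda_l(z)/\ln^2N$ for all $l$. Each constraint vanishing on $z$ is positive on at most $r$ of these vectors.*

*Proof.* We may assume that both lists have length at most $N$ and that $\lambda_l(z)=1$ for all $l$. Put $\tau=\ln N$ and $\xi=\tau^{-2}$, and let $T$ be the set of constraints vanishing on $z$.

Call $\mu\in K$ *good* if $z+\mu\in K$ and $\lambda_l(\mu)\le\xi$ for all $l$. Call a list of vectors *sparse* if each member of $T$ is positive on at most $r$ of them. Writing $\mu_c=x+tz$ with $x\in K$ and $t\ge0$, and replacing $\mu_c$ by $x/(1+t)$, we may assume that every $\mu_c$ is good.

*Step 1. Let $n=\lceil\tau^6\rceil$. If $\nu_1,\dots,\nu_n$ is a sparse list of good vectors, then $k^{-1/3}\sum_c\nu_c$ is good.*

Since $nk^{-1/3}\le1$, only the condition $z+k^{-1/3}\sum_c\nu_c\in K$ needs proof. For this purpose we may scale each $\nu_c$ down to its least good multiple. By Lemma 1, $Y_c=z+\nu_c$ is then a nonnegative combination of free generators. Let $Y_{c,l}$ be the sum of the terms of this combination on which $\lambda_l$ is positive. Each term occurs in at most $r$ of the vectors $Y_{c,l}$.

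Let $h$ be any functional that is nonnegative on $K$ and has $h(z)=-1$. Write $\bar\nu=n^{-1}\sum_c\nu_c$ and $H=h(\bar\nu)$, so that $H\ge1$. By separation, it is enough to prove $H\ge k^{1/3}$.

The functional $X_l=h+\lambda_l$ is nonnegative on $K$ and vanishes on $z$. It is therefore nonnegative on $C$, and by Farkas's lemma it is a nonnegative combination of members of $T$. Let $X_{l,c}$ be the sum of the terms of this combination that are positive on $\nu_c$. Every member of $T$ that is positive on $Y_{c,l}$ is positive on $\nu_c$. Hence

$$\sum_cX_{l,c}\le rX_l\ \text{ on } C,\qquad X_{l,c}(Y_{c,l})=X_l(Y_{c,l})\ge\lambda_l(Y_c)\ge1. \tag{1}$$

Choose independent uniform signs $\sigma_{c,l}=\pm1$, and define

$$Y=\frac1n\sum_c\Big(Y_c+\frac1r\sum_l\sigma_{c,l}Y_{c,l}\Big),\qquad p=Y-(1-\xi)z,\qquad \phi=\sum_{c,l}\sigma_{c,l}X_{l,c}.$$

Both $Y$ and $2(z+\bar\nu)-Y$ lie in $K$. Since $\phi(z)=0$, (1) gives

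$$\mathbb E\,\phi(p)\ge k/r,\qquad |\phi(p)|\le2r\sum_lX_l(\bar\nu)\le4rkH. \tag{2}$$

For a constraint $q$ with $q(z)>0$, we can write $q(Y)=n^{-1}\sum_c(1+\delta_c)q(Y_c)$. Here the $\delta_c\in[-1,1]$ are independent and have mean zero. By Hoeffding's inequality, their average lies in $[-\xi,\xi]$ except with probability $2e^{-\tau^2/2}$. If this holds for every such $q$, then

$$p\in C,\qquad \lambda_l(p)\le(1+\xi)^2-(1-\xi)\le4\xi\quad\text{for all } l. \tag{3}$$

For a generator $v$, (1) gives $\sum_{c,l}X_{l,c}(v)^2\le r\sum_lX_l(v)^2$. So, except with probability $e^{-\tau^2/2}$,

$$\phi(v)\le\tau\sqrt r\Big(\sqrt k\,h(v)+\sum_l\lambda_l(v)\Big). \tag{4}$$

For large $N$, with probability at least $1-1/k$ we have both (3) and all the inequalities (4). In that event write $p=x+tz$ with $x\in K$ and $t\ge0$. Then $t\le4\xi$ and $\lambda_l(x)\le4\xi$, and

$$h(x)=h(Y)+1-\xi+t\le2(H-1)+1+3\xi\le2H.$$

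Inequality (4) extends by linearity to $x$, and $\phi(p)=\phi(x)$. Combining this with (2), we obtain

$$\frac kr\le2\tau\sqrt{rk}\,H+\frac{4\sqrt r\,k}{\tau}+4rH.$$

Thus $H\ge k^{1/3}$ for large $N$, which completes Step 1.

Sums over disjoint parts of a sparse list again form a sparse list. We can therefore apply Step 1 in $j=\lceil9/\varepsilon\rceil$ layers. With $n_0=n^j$, which is polylogarithmic in $N$, we conclude that

$$z+N^{-3}\sum_{i=1}^{n_0}\nu_i\in K \quad\text{for every sparse list of } n_0 \text{ good vectors.} \tag{5}$$

*Step 2. Small certificates.* Scale the generators $u$ with $\lambda_1(u)>0$ so that $\lambda_1(u)=1$. Apply Lemma 3, with $\gamma=\varepsilon/2$, to the sets

$$S_c=\{g\in T\mid g(\mu_c)>0\},\qquad Q_u=\{g\in T\mid g(u)>0\}.$$

The options for covering $Q_u$ are the nonempty sets $\{g\in Q_u\mid\beta g(\mu_c)\ge g(u)\}$ with $\beta>0$. For each $u$ and $c$ there are at most $N$ of them. We obtain a constant $R$ and an index set $D$, with $|D|\ge N^{\varepsilon/2}/2$, that has the subcover property.

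For $\beta\in\mathbb R_+^D$, write $\mu(\beta)=\sum_c\beta_c\mu_c$. Call $\beta$ a *certificate* if it has at most $R$ nonzero entries, their sum is at most $1/2$, and there is a generator $u$ with $\lambda_1(u)=1$ such that:

- every nonzero $\beta_c$ equals $g(u)/g(\mu_c)$ for some $g\in S_c$;
- $g(\mu(\beta))\ge g(u)$ for all $g\in T$.

There are finitely many certificates. We need two facts about them.

(a) *If $\beta$ is a certificate, then $2\mu(\beta)$ is good.* Consider $z+2\mu(\beta)-\theta u$ for $0\le\theta\le2$. All constraints in $T$ remain nonnegative, while $\lambda_1$ is negative at $\theta=2$. Hence, for some $\theta$, the vector lies in $C$ and is annihilated by a constraint positive on $z$. Since $C=K+\mathbb R_+z$, it lies in $K$. Thus $z+2\mu(\beta)\in K$. Also $\lambda_l(2\mu(\beta))\le\xi$ for all $l$. In particular, certificates are nonzero.

(b) *If $z+\mu(\beta)\in K$ and every $\beta_c\le N^{-3}$, there is a certificate $\beta'\le rN\beta$.* In a representation of $z+\mu(\beta)$, some generator $u$ with $\lambda_1(u)=1$ has coefficient at least $1/N$. For each $g\in Q_u$, sparsity then gives an index $c$ with $rN\beta_cg(\mu_c)\ge g(u)$. By the subcover property, at most $R$ indices suffice. Lower their entries $rN\beta_c$ to the least values that define the same options, and set the other entries to zero. The resulting entries sum to at most $RrN^{-2}\le1/2$.

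*Step 3. A stable family.* Form a hypergraph on $D$ with one edge for each certificate, namely its support. Vertex $c$ orders its edges by increasing $\beta_c$, breaking ties arbitrarily. Take the weights of Lemma 4.

By (5) and (b), every set of $n_0$ vertices contains an edge. Every edge contains a vertex at which the total weight is one. So there are at least $|D|-n_0$ such vertices, and the weights sum to at least $(|D|-n_0)/R$. A maximal disjoint family of edges of positive weight meets every edge of positive weight. It therefore has at least $(|D|-n_0)/R^2\ge n_0$ members.

Choose certificates $\beta^1,\dots,\beta^{n_0}$ of positive weight with disjoint supports. By (a), the vectors $2\mu(\beta^i)$ form a sparse list of good vectors. By (5) and (b), there is a certificate

$$\beta'\le2rN^{-2}\sum_i\beta^i.$$

At every vertex of its support, $\beta'$ strictly precedes an edge of positive weight. This contradicts Lemma 4. ∎

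The last lemma reduces the general obstruction to the one just treated. It is the only place where the bound on the number of extreme rays is essential.

**Lemma 6.** *Fix an integer $r\ge1$ and $0<\varepsilon\le1$, and let $N$ be large. Consider an incomplete instance with at most $N$ constraints and $N$ generators, in which $C$ is generated by a set $W$ of at most $N$ vectors. Then there cannot be both a list of at least $N^\varepsilon$ critical constraints, called* colors, *and a list of at least $N^\varepsilon$ critical generators, called* keys, *such that*

$(*)$ *every color vanishes on every key, at most $r$ colors are positive on each free generator, and each free constraint is positive on at most $r$ keys.*

*Proof.* Suppose that the lists exist. Retain $\lceil N^\varepsilon\rceil$ colors and $\lceil N^{\varepsilon/4}\rceil$ keys. The set $W$ passes to every minor by restriction and projection, and we call its missing members *missing rays*. Put

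$$\gamma=\varepsilon^3/3000,\qquad \rho=N^{-\gamma},\qquad R=R(r,\gamma),\qquad s=4rR.$$

We describe a *stage*, which produces an incomplete minor with new lists satisfying $(*)$. A stage retains at least a quarter of the colors and does not increase the number of keys. It multiplies the number of free constraints by at most $N^{-\varepsilon/5}$. It consists of at most $11/\varepsilon$ *rounds*, each of which multiplies the number of keys under consideration by $\Omega(\rho^2)$.

After at most $6/\varepsilon$ stages no free constraint remains. Since $132\gamma/\varepsilon^2<\varepsilon/20$, at least $N^{\varepsilon/5}$ keys are under consideration at all times. There are always $\Omega(N^\varepsilon)$ colors.

At the end the constraints have rank at most one, by Lemma 1. The colors are nonzero and vanish on a key $\mu$, so every constraint vanishes on $\mu$. Thus $-\mu\in C$, and $-\mu\in K$ because a critical constraint vanishes on it. For a missing $z$, the relation $z+t\mu\in K$ now gives $z\in K$, a contradiction. It remains to construct a stage.

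*Preparation.* Let $f$ be the number of free constraints. As long as some free generator is positive on more than $N^{-\varepsilon/2}f$ free constraints, contract it. There are at most $N^{\varepsilon/2}$ such contractions, and each removes at most $r$ colors. Call the resulting instance $I$, and call its free generators *small*.

Divide the colors into $s$ classes of nearly equal size. Give each small generator a *label*: an $r$-tuple of classes that together contain all the colors positive on it.

Let the keys be $\mu_c$, $c\in D$. For each missing ray $z$ and each $c$, Lemma 1 gives a representation

$$z+t_{z,c}\,\mu_c=\sum_u y_{z,c,u}\,u$$

by small generators, with nonnegative coefficients. Give each index $c$ an independent uniformly random label. Let $Y_{z,c}$ be $s^r$ times the sum of those terms in which $u$ has the same label as $c$. Then

$$\text{a constraint positive on a generator occurring in } Y_{z,c} \text{ is positive on } z \text{ or on } \mu_c. \tag{6}$$

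For each constraint $q$ with $q(z)>0$, the ratio

$$a_{z,q}(c)=\frac{q(Y_{z,c})}{q(z+t_{z,c}\mu_c)}$$

lies in $[0,s^r]$ and has expectation one. Call a set of indices *balanced* if, for every pair $(z,q)$, the average of $a_{z,q}$ over the set is $1+O(\rho)$.

There are at most $N^2$ pairs, so by Chernoff's bound we can fix the labels with $D$ balanced. The same bound shows that a random subset of a balanced set, of expected size at least $N^{\varepsilon/10}/2$, is balanced and has about its expected size, except with probability $N^{-\omega(1)}$. Removing an $O(\rho)$ fraction of the indices also preserves balance. Only a bounded number of these operations will be performed in succession.

*A round.* A round starts with a balanced set $D$ and an incomplete instance $J$, obtained from $I$ by tightening, that *carries* $D$. This means that, for every missing ray $z$ of $J$ and every $c\in D$, all generators occurring in $Y_{z,c}$ belong to $J$. Initially $J=I$. Let $Z$ be the number of missing rays at the start of the round.

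(a) As long as some free constraint is positive on more than $N^{-\varepsilon/10}Z$ missing rays, tighten it, and remove from $D$ the indices of the keys on which it is positive. At most $rN^{\varepsilon/10}\le\rho|D|$ indices are removed. By (6), the resulting instance carries the resulting index set. We continue to call them $J$ and $D$.

For the rest of the round, let $T$ be the set of free constraints of $J$, and write

$$S(x)=\{g\in T\mid g(x)>0\}.$$

The keys need not belong to $J$, but the sets $S(\mu_c)$ are defined by their values in $I$. No constraint lies in more than $r$ of these sets. We say that a set of indices *covers* a generator $u$ if the corresponding sets $S(\mu_c)$ cover $S(u)$.

(b) Sample $D$ at rate $\rho$. By Lemma 3, we can obtain a balanced set $D_1$ such that every cover of a generator of $J$ by indices in $D_1$ has a subcover of size at most $R$.

Let $B$ be any set of at most $rR$ classes. Consider the small generators of $J$ whose labels use only classes in $B$. Starting from $J$, contract free generators of this kind, one at a time, for as long as possible. Call the result $J_B$. The generators of this kind that remain are its *survivors*, and they are critical in $J_B$. The colors outside $B$, which are at least half of the colors, remain in $J_B$ and vanish on all its survivors.

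For each $B$, greedily form a list of survivors with pairwise disjoint covers in $D_1$, each cover having size at most $R$. Stop when the list reaches length $\lceil\rho|D_1|\rceil$ or cannot be extended.

Suppose that some list reaches this length. Take its members as the new keys in $J_B$. Because their covers are disjoint, each free constraint of $J_B$ is positive on at most $r$ of them. Thus $(*)$ holds with the colors outside $B$. Now tighten free constraints that vanish on all the new keys, for as long as possible. The new keys are small, so at most

$$\lceil N^{\varepsilon/4}\rceil N^{-\varepsilon/2}f\le N^{-\varepsilon/5}f$$

free constraints remain. The stage is finished.

Otherwise, remove from $D_1$ every index used in any of these covers. There are at most $2^s$ choices of $B$, so only an $O(\rho)$ fraction is removed. The remaining set $D_2$ is balanced. By the subcover property and the maximality of the lists,

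$$D_2 \text{ covers no survivor of any } J_B. \tag{7}$$

(c) Obtain $J'$ from $J$ by tightening all members of $T$ outside $\bigcup_{c\in D_2}S(\mu_c)$. Then $D_2$ covers every generator of $J'$.

For $c\in D_2$, let $P_c$ consist of the members of $S(\mu_c)$ that are positive on some small generator of $J'$ with the same label as $c$. Sample $D_2$ at rate $\rho$. By Lemma 3, we can obtain a balanced set $D_3$ with the following property: if $z$ is a missing ray of $J$ and the sets $P_c$, $c\in D_3$, cover $S(z)$, then at most $R$ of them do.

Obtain $J''$ from $J'$ by tightening all remaining members of $T$ outside $\bigcup_{c\in D_3}P_c$.

Every incomplete instance on the way from $J$ to $J''$ carries $D_3$. Up to $J'$, this follows from (6). Beyond $J'$, let $z$ be a remaining missing ray, and let $u$ occur in $Y_{z,c}$ with $c\in D_3$. Then $u$ is a small generator of $J'$ with the label of $c$. By (6), $S(u)\subseteq S(z)\cup P_c$. Hence no constraint positive on $u$ has been tightened.

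Suppose that $J''$ is complete. Let $J^*$ be the last incomplete instance on the way to it. The next constraint to be tightened is free in $J$ and critical in $J^*$. By (a), $J^*$ has at most $N^{-\varepsilon/10}Z$ missing rays. Begin a new round with $J^*$ and $D_3$. This can happen at most $10/\varepsilon$ times.

(d) We finish by showing that $J''$ cannot be incomplete. Suppose that it has a missing ray $z$. Then $S(z)$ is covered by at most $R$ sets $P_c$. Let $B$ consist of the classes in the labels of these indices.

Each $g\in S(z)$ is positive on a small generator of $J'$ whose label uses only classes in $B$. By (7), that generator is not a survivor, so it was contracted in forming $J_B$. Consequently $g$ is not a constraint of $J_B$.

From now on we work in $J_B$, keeping the same names for images of vectors. All remaining colors are positive on $z$, and every constraint positive on $z$ is critical. Given $x\in C$, subtract the largest multiple of $z$ that leaves a vector of $C$. A critical constraint vanishes on the result, which therefore lies in $K$. Hence $C=K+\mathbb R_+z$, and $z$ is missing because $J_B$ is incomplete.

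Partition $D_3$ at random into $\lceil N^{\varepsilon/10}\rceil$ balanced sets $G$. Let $Y_G\in K$ be the average of $Y_{z,c}$ over $c\in G$. For some $\eta=O(\rho)$, balance gives $q(Y_G)\ge(1-\eta)q(z)$ for every constraint $q$. Since colors vanish on keys, it also gives $\lambda(Y_G)\le(1+\eta)\lambda(z)$ for every color $\lambda$. Therefore

$$\mu_G=\frac{Y_G}{1-\eta}-z$$

belongs to $C$, and it satisfies $z+\mu_G\in K$ and $\lambda(\mu_G)=O(\rho)\lambda(z)$.

A constraint vanishing on $z$ is free in $J_B$, and hence in $I$. By (6) and $(*)$, it is positive on at most $r$ of the vectors $\mu_G$. This contradicts Lemma 5, applied with $\varepsilon/10$ in place of $\varepsilon$. ∎

*Proof of Theorem.* We may assume that $\varepsilon\le1$ and, by increasing $N$ to a constant if necessary, that $N$ is large. Put $\ell=\lceil N^{\varepsilon/3}\rceil$ and $r=\lceil6/\varepsilon\rceil$, so that $\log_\ell(2N)\le r$.

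Suppose that the cone has at most $N$ extreme rays and that a proper subset of them is known. Take the known rays as generators. We first show how to reach a minor in which the constraints or the generators have rank at most one, assuming that all questions are answered correctly.

Maintain a set $U$ that contains all free generators. Initially it contains every generator. Repeat the following phase.

Apply Lemma 2 to the dual instance, with all constraints as the candidates for removal and with $U$ in the role of $G$. In the second outcome no free constraint remains, and we stop. In the first, we obtain $\ell$ critical constraints, which we take as colors. At most $r$ of them are positive on any remaining member of $U$, and at most $|U|/2$ members of $U$ have a positive color.

Next apply Lemma 2 to the instance itself. The candidates are now the generators on which all colors vanish, and $G$ is the set of all constraints. The colors survive these contractions. The first outcome would supply $\ell$ keys satisfying $(*)$, which Lemma 6, with $\varepsilon/3$ in place of $\varepsilon$, forbids. So the second outcome occurs, and every free generator has a positive color. Replace $U$ by its remaining members that have a positive color.

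Each phase halves $|U|$. After $O(\log N)$ phases we have an incomplete minor with no free constraint or no free generator. By Lemma 1, its constraints or its generators have rank at most one.

In the first case $C$ is a subspace or a half-space, and generators for it can be written down. In the second case inequalities defining $K$ can be written down. Either way, linear programming finds a missing vector of the minor, if one exists, in polynomial time.

Lift this vector to the original space, and add a sufficiently large multiple of the sum of the contracted generators. The result lies in the original cone $C$ and vanishes on the tightened constraints. It is outside the original cone $K$, since its image is missing in the minor. Decompose it into extreme rays, in polynomial time, by the constructive form of Carathéodory's theorem. At least one of these rays is new.

Altogether $O(\ell^2\log^2N)$ questions are asked, each with at most $N+1$ possible answers. The algorithm tries every sequence of answers of this length, and applies the final test whenever the constraints or the generators have rank at most one. Any vector found in this way is truly missing, whether or not the answers were correct. The number of sequences is

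$$2^{O(\ell^2\log^3N)}\le2^{O(N^\varepsilon)}.$$

Rays are stored as primitive integer vectors, whose length is polynomial in $L$. A minor is specified by its tightened constraints and contracted generators, so each sequence takes time polynomial in $N$ and $L$.

Start with no generators, and repeat the search until it finds nothing or $N$ rays have been printed. The time bound holds for every input. If the cone has at most $N$ extreme rays, the search succeeds as long as one of them is unknown, so all of them are printed. ∎
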